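# Tight Bounds for Fixation Maximization in the Biased Voter Process on Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *biased voter process*, a mutant trait with bias $r$ competes with a resident trait on the $n$ nodes of a graph. *Fixation maximization* asks for a seed set of $k$ mutants that is most likely to take over. Durocher, Karras, Pavlogiannis and Tkadlec proved this problem NP-hard on regular undirected graphs by passing to the limits $r\to1^+$ and $r\to0$. We determine how far the hardness extends on these graphs.

For $r<1$, the best polynomial-time approximation factor is $\exp(\Theta(n\min\{|\ln r|,\ln^2 r\}))$, with absolute constants, unless $\mathbf P=\mathbf{NP}$. This holds for every fixed rational $r<1$, and for every monotone, efficiently computable $r(n)\le 1-10(\ln n)/n$. Constant-factor approximation therefore breaks down when $1-r$ passes the order $n^{-1/2}$.

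For $r>1$, every seed set is $(1-8/k)$-optimal, and the order $1/k$ is best possible uniformly in $r$. Nevertheless, for every fixed rational $r>1$ the problem is NP-hard, and finding a $(1-1/n)$-optimal set takes time $n^{\Theta(\log n)}$ under the randomized Exponential Time Hypothesis.

## 1 Introduction

The fate of a new trait in a networked population depends on where it first appears. Choosing the best starting positions is a central algorithmic problem for diffusion models [Kempe et al., 2003]. In the *voter process*, also called the death-Birth Moran process, agents repeatedly copy their neighbors and favor the mutant trait by a factor $r$. The natural objective is the *fixation probability*, the chance that the mutants take over. For $r=1$, an optimal seed set is easy to find [Even-Dar and Shapira, 2007].

Durocher et al. [2022] initiated the study of $r\ne1$. They gave a $(1-1/e)$-approximation for $r>1$ and two hardness results, both on regular graphs. For $r>1$, their reduction needs $r-1$ to be sufficiently small in terms of the graph. For $r<1$, it takes $r\to0$, and so excludes approximation factors that are independent of $r$. Neither reduction applies to a given bias such as $r=2$ or $r=0.99$. Related hardness results let fitness vary from node to node [Brendborg et al., 2022; Petsinis et al., 2023; 2024].

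Regular graphs are a delicate place to look for hardness. Under Birth-death updating, the *isothermal theorem* says that all seed sets of the same size are equally good on them [Lieberman et al., 2005], and this is robust to small irregularities [Adlam and Nowak, 2014]. Under death-Birth updating the theorem fails [Kaveh et al., 2015], and all hardness must come from that failure. The failure is well understood to first order in the strength of selection [Chen et al., 2016; Allen et al., 2020; McAvoy and Allen, 2021; Durocher et al., 2022]. However, these expansions fix the graph first, and do not describe a large population at a given bias.

In this paper we measure the failure at finite bias and derive matching upper and lower bounds for seed selection. Let $\psi(r)=\min\{|\ln r|,\ln^2r\}$. Our results all concern regular undirected graphs.

1. We prove an approximate isothermal theorem for $|\ln r|\le1/2$ (Theorem 1). For bounded bias on good expanders, we prove a sharper formula that isolates the effect of the cut defined by the seed set (Theorem 2).
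2. For every fixed rational $r>1$, fixation maximization is NP-hard. Under the Exponential Time Hypothesis (ETH), a $(1-1/n)$-optimal set cannot be found in time $n^{o(\log n)}$ (Theorem 3), while randomized time $n^{O(\log n)}$ suffices (Corollary 2).
3. For every $r>1$, every seed set is $(1-8/k)$-optimal. An example with $r=1+1/k$ loses $\Omega(1/k)$ (Theorem 4).
4. For $r\le 1-1/n$, every seed set is within a factor $e^{6n\psi(r)}$ of optimal (Theorem 5). Our main result is that only the constant in this exponent can be improved in polynomial time, unless $\mathbf P=\mathbf{NP}$, even at bounded degree (Theorem 6). It covers every fixed rational $r<1$ and every monotone, efficiently computable $r(n)\le1-10(\ln n)/n$.

## 2 Preliminaries

**The process.** The population is a simple, connected, undirected $d$-regular graph $G=(V,E)$ on $n$ nodes. Mutants have fitness $r\neq1$ and residents have fitness $1$. In each step, a uniformly random node dies and copies a neighbor chosen with probability proportional to fitness. We write $\operatorname{fp}_r(S)$ for the probability that mutants starting on $S$ eventually occupy $V$.

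**Fixation maximization.** Given $G$, $r$ and a budget $1\le k\le n$, let $\mathrm{OPT}=\max_{|S|=k}\operatorname{fp}_r(S)$. A set $S$ of size $k$ is *$(1-\varepsilon)$-optimal* if $\operatorname{fp}_r(S)\ge(1-\varepsilon)\mathrm{OPT}$. It is *within a factor $\rho$* if $\operatorname{fp}_r(S)\ge \mathrm{OPT}/\rho$.

**The stronger trait.** To treat both regimes together, put
$$R=\max\{r,1/r\},\qquad s=R-1,\qquad t=\ln R .$$
A *configuration* $X\subseteq V$ is the set of nodes carrying the fitter trait, and $h(X)$ is the probability that this trait dies out. Thus
$$\operatorname{fp}_r(S)=1-h(S)\quad(r>1),\qquad \operatorname{fp}_r(S)=h(V\setminus S)\quad(r<1).$$

Let $P$ be the adjacency matrix of $G$ divided by $d$, and define $P_H$ likewise for another regular graph $H$. We write $J$ for an all-ones matrix and $\|\cdot\|$ for the Euclidean or spectral norm. Let $x$ be the indicator vector of $X$ and let $y=Px$, so $y_u$ is the fraction of neighbors of $u$ that lie in $X$.

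An edge $uv$ is *active* if $u\in X$ and $v\notin X$. Let $a(X)$ count the active edges and $e(X)$ the edges inside $X$.

**Potentials.** We call $n$ times a one-step probability a *rate*. A node $u\in X$ leaves $X$ at rate $(1-y_u)/(1+sy_u)$, and a node $v\notin X$ joins at rate $Ry_v/(1+sy_v)$. For a positive function $F$ on configurations, define
$$\mathcal DF(X)=n\,\mathbb E\big[F(X')/F(X)-1\big],$$
where $X'$ is the next configuration. Distributing the rates over the active edges gives
$$\mathcal DF(X)=\frac1d\sum_{uv\text{ active}}(\alpha_u-\beta_v),\tag{1}$$
where
$$\alpha_u=\frac{F(X-u)/F(X)-1}{1+sy_u},\qquad \beta_v=\frac{R\,\big(1-F(X+v)/F(X)\big)}{1+sy_v}.$$

**Lemma 1.** *Let $F>0$ and $F(\emptyset)=1$.*

1. *Suppose $F(V)<1$. If $\mathcal DF\le0$ everywhere, then $1-h(X)\ge\frac{1-F(X)}{1-F(V)}$. If $\mathcal DF\ge0$ everywhere, the reverse inequality holds.*
2. *Let $|X|\le K\le n$. If $\mathcal DF\le0$ on all sets of size less than $K$, then $h(X)\le F(X)+\max_{|Y|=K}h(Y)$. If $\mathcal DF\ge0$ on those sets, then $h(X)\ge F(X)-\max_{|Y|=K}F(Y)$.*

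*In particular, if $\mathcal DF\le 0$ everywhere, then $h\le F$.*

*Proof.* The sign conditions make $F$ a bounded supermartingale or submartingale. Item 1 is optional stopping at absorption.

For item 2, stop when the size first equals $0$ or $K$, and let $\pi$ be the probability that it equals $0$. Then $\pi\le h(X)\le\pi+\max_{|Y|=K} h(Y)$. The expected stopped value of $F$ lies between $\pi$ and $\pi+\max_{|Y|=K} F(Y)$, so optional stopping gives both bounds. The last claim is the case $K=n$. ∎

## 3 Estimating the Fixation Probability

Under Birth-death updating, $R^{-|X|}$ is a martingale on regular graphs. In our process it is not. Following the standard method of perturbed test functions, we multiply it by a correction that cancels most of its drift. The first-order formula of Durocher et al. [2022, Lemma 3] suggests building the correction from $a(X)$.

### 3.1 An Approximate Isothermal Theorem

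Let $\Psi(\theta,\sigma)=(1-e^{-\theta\sigma})/(1-e^{-\theta n})$. The classical isothermal value is $\Psi(\ln r,|S|)$.

**Theorem 1.** *Let $G$ be $d$-regular and $0<|\ln r|\le1/2$. For every $S\subseteq V$ there is a $\theta$ with $|\theta-\ln r|\le\ln^2r$ such that*
$$\operatorname{fp}_r(S)=\Psi\Big(\theta,\ |S|-\frac{\ln r}{2d}\,a(S)\Big).$$

*Proof.* Since $1-\Psi(\theta,\sigma)=\Psi(-\theta,n-\sigma)$ and $a(S)=a(V\setminus S)$, it suffices to treat $r>1$. Let
$$\sigma(X)=|X|-\frac t{2d}a(X),\qquad F=e^{-\theta\sigma},\qquad \theta=t\pm t^2 .$$
Put $\omega_u=2y_u-1\in[-1,1]$. Adding $u$ increases $\theta\sigma$ by $\phi_u=\theta(1+t\omega_u/2)$, and removing $u$ decreases it by $\phi_u$. Moreover, $1+sy_u=\frac{R+1}2(1+\omega_u\tanh(t/2))$. Hence
$$\alpha_u=\frac{2\theta}{R+1}e^{\phi_u/2}M_u,\qquad \beta_v=\frac{2\theta}{R+1}e^{t-\phi_v/2}M_v,$$
where
$$M_u=\frac{\sinh(\phi_u/2)}{\phi_u/2}\cdot\frac{1+\omega_ut/2}{1+\omega_u\tanh(t/2)} .$$
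It follows that
$$\ln\frac{\alpha_u}{\beta_v}=(\theta-t)+\frac{\theta t}4(\omega_u+\omega_v)+\ln\frac{M_u}{M_v}.\tag{2}$$

We have $\theta\le3t/2$ and $0<\phi_u\le2t$. The logarithm of the first factor of $M_u$ lies in $[0,\phi_u^2/24]\subseteq[0,t^2/6]$. The logarithm of the second has absolute value at most $\frac43(t/2-\tanh(t/2))\le t^3/18\le t^2/36$. So the last two terms of (2) have total absolute value at most $(\frac34+\frac16+\frac1{18})t^2<t^2$.

By (1), $\mathcal DF\le0$ for $\theta=t-t^2$ and $\mathcal DF\ge0$ for $\theta=t+t^2$. Lemma 1 gives
$$\Psi(t-t^2,\sigma(S))\le\operatorname{fp}_r(S)\le\Psi(t+t^2,\sigma(S)),$$
and continuity in $\theta$ completes the proof. ∎

Expanding Theorem 1 at $r=1$ recovers the coefficient $\frac{k(n-k)}{2n}-\frac{a(S)}{2dn}$ of Durocher et al. The proof also gives a tail bound.

**Corollary 1.** *For every $R>1$ we have $h(X)\le e^{-c_R|X|}$, where $c_R=\frac38\min\{t,\frac12\}$.*

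*Proof.* For $t\le1/2$, use $h\le F$ with $\theta=t-t^2\ge t/2$ and $\sigma(X)\ge\frac34|X|$. For $t>1/2$, keep the function $F$ built for $t=1/2$. It is decreasing under inclusion. Raising $R$ raises the joining rates and lowers the leaving rates, so $\mathcal DF\le0$ persists. ∎

To compare seed sets we use $\Lambda(z)=z/(e^z-1)$. This function is positive, decreasing and 1-Lipschitz on $\mathbb R$, with $\Lambda(0)=1$ and $\Lambda(z)\le1/z$ for $z>0$. Differentiation gives
$$\frac{\partial\ln\Psi}{\partial\ln\sigma}=\Lambda(\theta\sigma),\qquad \frac{\partial\ln\Psi}{\partial\ln|\theta|}=\Lambda(\theta\sigma)-\Lambda(\theta n).\tag{3}$$
In Theorem 1, $\ln|\theta|$ ranges over an interval of length $\ln\frac{1+t}{1-t}\le2.2\,t$.

### 3.2 A Sharper Formula on Expanders

In Theorem 1, the uncertainty in $\theta$ matters as much as the term $a(S)$, so the theorem cannot support a reduction. On expanders we can separate the two. For a configuration $X$, write
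$$p=\frac{|X|}n,\qquad q(X)=x^{\top}(P-J/n)\,x=np(1-p)-\frac{a(X)}d .$$
We will weight $q(X)$ by a function of $p$, supplied by the next lemma. Its proof is in the Appendix.

**Lemma 2.** *Fix $R_1>1$. For each $R\in(1,R_1]$ there is a function $g\in C^2[0,4/5]$ with*
$$2(R-sp)\,g(p)+sp(1-p)\,g'(p)=\frac{s^2}{1+sp}\tag{4}$$
*and*
$$\frac{2s^2}{(R+1)^2}\le g(p)\le\frac{s^2}{2R}.$$
*Moreover, $g'$ and $g''$ are $O(s^2)$, with constants depending only on $R_1$.*

**Theorem 2.** *For every $R_1>1$ there are $\lambda_0,n_0,C>0$ with the following property. Let $G$ be regular with $n\ge n_0$ and $\|P-J/n\|\le\lambda\le\lambda_0$. Let $R\le R_1$ and $t\ge10(\ln n)/n$. Then every $X$ with $|X|\le n/2$ satisfies*
$$\big|\ln h(X)+t|X|+g(p)\,q(X)\big|\le C\big(s^2\lambda^2|X|+sp+1/n\big).$$

The term $g(p)q(X)$ can have order $s^2\lambda|X|$, while the main error has order $s^2\lambda^2|X|$. Because both carry the same power of $s$, one constant $\lambda$ will serve for all biases in this range.

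*Proof.* Implicit constants depend only on $R_1$. Note that $t\le s=O(t)$.

*Step 1: estimates for an arbitrary configuration.* Put $N=np(1-p)$, $w=1+sp$ and $\xi=y-p\mathbf 1$. Since $\xi=(P-J/n)(x-p\mathbf 1)$ and $\|x-p\mathbf 1\|^2=N$, we have
$$\sum_u\xi_u=0,\qquad\sum_{u\in X}\xi_u=q,\qquad|q|\le\lambda N,\qquad\|\xi\|^2\le\lambda^2N .$$

Consider a potential $F(X)=R^{-|X|}e^{-W(X)}$, and let $\Delta_u=W(X)-W(X\triangle\{u\})$. The definition of $\mathcal D$ gives
$$\mathcal DF=U+\sum_u|\mu_u|\,(e^{\Delta_u}-1),\tag{5}$$
where
$$U=\sum_u\Big(\frac{1+sx_u}{1+sy_u}-1\Big),\qquad \mu_u=\begin{cases}R(1-y_u)/(1+sy_u)&u\in X,\\ -y_u/(1+sy_u)&u\notin X.\end{cases}$$
Substituting $\frac1{1+sy_u}=\frac1w-\frac{s\xi_u}{w^2}+\frac{s^2\xi_u^2}{w^2(1+sy_u)}$ yields
$$U=-\frac{s^2}{w^2}\,q+s^2\|\xi\|^2+O(s^3\lambda^2N).\tag{6}$$

Checking the two values of $x_u$ shows that
$$\mu_u=\frac{(R-sp)x_u-p}{w}-\frac{(1+sx_u)^2}{w(1+sy_u)}\,\xi_u .$$
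The last fraction equals $1+O(s)$, and more precisely $(1+sx_u)^2/w^2+O(s|\xi_u|)$. These two estimates give, respectively,
$$\sum_u\mu_u\xi_u=\frac{R-sp}{w}\,q-\|\xi\|^2+O(s\lambda^2N),\qquad \sum_u\mu_u=\frac{sN}w+O(s\lambda N).\tag{7}$$
Finally, $|\mu_u|\le R$ and $\sum_u|\mu_u|\le(R+1)a(X)/d=O(N)$.

*Step 2: two potentials.* Let $\zeta=s^2\lambda^2+s/n$, and let $C_0$ be a constant chosen below. Define $F_\pm$ by taking
$$W(X)=g(p)\,q(X)+\eta|X|,\qquad\eta=\pm C_0\zeta .$$
We will choose $\lambda_0$ and $n_0$ after $C_0$. We may therefore assume $|\eta|\le1$, and the implicit constants in this step do not depend on $C_0$.

Let $K=\lceil3n/4\rceil$ and $0<|X|<K$. Flipping $u$ changes $q$ by $-2(2x_u-1)\xi_u-1/n$ and changes $p$ by $-(2x_u-1)/n$. By Lemma 2,
$$\Delta_u=(2x_u-1)\Big(2g\,\xi_u+\frac{g'q}n+\eta\Big)+O(s^2/n).$$
In particular, $\Delta_u=O(1)$ and $\sum_u|\mu_u|\Delta_u^2=O((s\zeta+\eta^2)N)$. Inserting $e^{\Delta_u}-1=\Delta_u+O(\Delta_u^2)$, (6) and (7) into (5), we obtain
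$$\begin{aligned}\mathcal DF_\pm={}&\frac qw\Big[2(R-sp)g+sp(1-p)g'-\frac{s^2}w\Big]+(s^2-2g)\|\xi\|^2\\&+\frac{sN}w\Big(\eta+O\big(\lambda|\eta|+\eta^2/s+\zeta\big)\Big).\end{aligned}$$

The square bracket vanishes by (4). The bounds on $g$ give $s^2-2g=O(s^3)$, so the second term is $O(s\zeta N)$ and joins the error. Choose $C_0$ so that the $O(\zeta)$ error is at most $|\eta|/3$. Since $|\eta|/s=C_0(s\lambda^2+1/n)$, the other errors total at most $|\eta|/3$ once $\lambda_0$ is small and $n_0$ is large. Thus $\mathcal DF_-\le0\le\mathcal DF_+$ on all sets of size less than $K$.

*Step 3: the boundary.* After decreasing $\lambda_0$ and increasing $n_0$, we have $|W(Y)|\le t|Y|/20$ whenever $|Y|\le K$. Therefore
$$F_\pm(X)\ge e^{-0.6tn}\quad\text{for }|X|\le n/2,\qquad F_+(Y)\le e^{-0.7tn}\quad\text{for }|Y|=K .$$

To bound $h(Y)$, let $\rho^+$ and $\rho^-$ be the total joining and leaving rates at any non-absorbing configuration. Then $U=s(\rho^--\rho^+/R)$ and $\rho^-\ge(1-\lambda)N/R$. By (6), $U=O(s^2\lambda N)$, so for small $\lambda_0$,
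$$\rho^+/\rho^-=R\,(1+O(s\lambda))\ge R^{0.95}.$$
Hence $R^{-0.95|X|}$ has nonpositive drift everywhere, and $h(Y)\le e^{-0.7tn}$ for $|Y|=K$.

As $e^{-tn/10}\le1/n$, Lemma 1 now gives
$$(1-1/n)\,F_+(X)\le h(X)\le(1+1/n)\,F_-(X).$$
Taking logarithms proves the theorem. ∎

To apply Theorem 2, we place copies of a cubic graph inside an expander with a small weight $\delta$. The construction uses standard ingredients and is given in the Appendix.

**Lemma 3.** *Let $1/\delta\ge3$ be an integer. There are integers $d,\ell$ and an even integer $b$, all depending only on $\delta$, with the following property. Given a sufficiently large cubic graph $H$, not necessarily connected, one can construct in polynomial time a simple $d$-regular graph $G$ on $V(H)\times[b]\times\mathbb Z_\ell^2$ such that*
$$\|P-(1-\delta)J/n-\delta B\|\le2\delta^2,\qquad\text{where }B=P_H\otimes I_b\otimes (J/\ell^2).$$

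This graph satisfies $\|P-J/n\|\le2\delta<1$, so it is connected. It also satisfies
$$\big|q(X)-\delta\,(x^\top Bx-|X|^2/n)\big|\le2\delta^2|X|.\tag{8}$$
We call $\{v\}\times\{j\}\times\mathbb Z_\ell^2$ the *fiber* of $v$ in copy $j$.

## 4 Seeding with Favorable Bias

Throughout this section $r=R>1$. We first prove hardness at every fixed bias (Section 4.1). We then show that this hardness is confined to high accuracy (Section 4.2).

### 4.1 Hardness at Every Fixed Bias

When the degree is large and neighborhoods overlap little, a small seed set benefits from each edge that it spans.

**Lemma 4.** *Fix $R>1$ and let $d$ be sufficiently large. Let $G$ be $d$-regular, with any two nodes sharing at most $d^{1/4}$ neighbors. If $|X|\le d^{1/4}$, then*
$$\ln h(X)=-t|X|+\frac{s^2}{Rd}\big(|X|-e(X)\big)+O(d^{-5/4}),$$
*where the constant depends only on $R$.*

*Proof.* Let $K=\lceil C_1d^{1/4}\rceil$ with $C_1=(2t+1)/c_R$. For a constant $C_0$ chosen below, define
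$$F(X)=\exp\Big(-(t+\eta)|X|-\frac{s^2}{Rd}\,e(X)\Big),\qquad\eta=-\frac{s^2}{Rd}\pm C_0d^{-3/2}.$$
On sets of size less than $K$, every $y_u$ is $O(d^{-3/4})$. Flipping $u$ changes $e(X)$ by $\pm dy_u$. Therefore
$$\alpha_u=\frac{Re^{\eta+s^2y_u/R}-1}{1+sy_u}=s+R\eta+O(d^{-3/2}),$$
$$\beta_v=\frac{R-e^{-\eta-s^2y_v/R}}{1+sy_v}=s+\eta-\frac{s^3}Ry_v+O(d^{-3/2}).$$
For large $d$ the implicit constants do not depend on $C_0$.

Fix $u\in X$. It has at least $d-K$ neighbors $v\notin X$. Over these neighbors,
$$0\le\sum_v(dy_v-1)\le Kd^{1/4},$$
because the sum counts neighbors that $u$ shares with other members of $X$. So the average of $y_v$ over active edges is $1/d+O(d^{-3/2})$. The average of $\alpha_u-\beta_v$ is then $\pm sC_0d^{-3/2}+O(d^{-3/2})$. For large $C_0$, the sign of $\mathcal DF$ is the sign chosen in $\eta$.

For $|X|\le d^{1/4}$ we have $F(X)\ge e^{-2td^{1/4}}$. For $|Y|=K$, both $F(Y)$ and, by Corollary 1, $h(Y)$ are at most $e^{-c_RK}\le e^{-d^{1/4}}F(X)$. Item 2 of Lemma 1 gives the claim. ∎

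ETH implies that 3-colorability of $N$-node graphs cannot be decided in time $2^{o(N)}$ [Impagliazzo et al., 2001]. Randomized ETH implies the same for bounded-error algorithms.

**Theorem 3.** *For every fixed rational $r>1$, fixation maximization on regular graphs is NP-hard. Under (randomized) ETH, no (randomized) algorithm finds a $(1-1/n)$-optimal seed set on regular graphs in time $n^{o(\log n)}$.*

*Proof.* We reduce from Clique. Let $H$ have $m$ nodes, with $m$ large, and let $3\le k\le m$. We may assume that $H$ is connected, by adding a universal node and increasing $k$ by one.

Take $2(m+1)$ copies of $H$. On the copies of each node $v$, add a connected bipartite graph that is regular of degree $m+1-\deg_H(v)\ge2$. For example, join the $i$-th node on one side to the nodes $i,i+1,\dots$ on the other side, modulo $m+1$. The resulting graph $H'$ is connected and $(m+1)$-regular.

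Choose a prime $\ell\ge(m+1)^4$, and let $\Pi$ be the point–line incidence graph of the projective plane over $\mathbb F_\ell$. This graph has $2(\ell^2+\ell+1)$ nodes and is connected, bipartite and $(\ell+1)$-regular. Any two of its nodes share at most one neighbor.

Let $G$ be the Cartesian product of $H'$ and $\Pi$. It is regular of degree $d=m+\ell+2$, and any two nodes share at most $m+1\le d^{1/4}$ neighbors. Every triangle of $G$ lies in a copy of $H$. So $G$ has a $k$-clique exactly when $H$ does.

Suppose that $X^*$ is a $k$-clique and $X$ is a $k$-set that is not a clique. Lemma 4 gives $h(X^*)\ge R^{-k}/2$ and $h(X)\ge(1+\frac{s^2}{2Rd})h(X^*)$. Hence
$$\operatorname{fp}_r(X^*)-\operatorname{fp}_r(X)\ge\frac{s^2}{4R^{k+1}d}.\tag{9}$$
Thus every optimal seed set is a clique whenever a $k$-clique exists. Taking $\ell=\Theta(m^4)$ proves NP-hardness.

For the second claim, take the least prime $\ell\ge(m+1)^4R^k$. Since $d\le2\ell$ and $n\ge\ell^2$, the gap in (9) exceeds $1/n$ for large $m$. So a $(1-1/n)$-optimal set decides the Clique instance, and $\log n=O(k+\log m)$.

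We finish with the usual grouping reduction (cf. [Chen et al., 2006]). Split an $N$-node instance of 3-coloring into $k=\lceil\sqrt N\rceil$ groups of at most $k$ nodes, and reject if some group has no proper coloring. Let $H$ have a node for each proper coloring of each group, with edges between compatible colorings of different groups. The $k$-cliques of $H$ correspond to proper colorings of the whole instance, and $m\le k3^k$. Hence $\log n=O(\sqrt N)$ and $n^{o(\log n)}=2^{o(N)}$. ∎

### 4.2 Approximation Guarantees

**Theorem 4.** *On a regular graph with $r>1$, every seed set of size $k$ is $(1-\min\{8/k,\,3\ln r\})$-optimal. Conversely, there is a constant $c>0$ such that, for infinitely many $k$ and $r=1+1/k$, some regular graph has a seed set of size $k$ that is not $(1-c/k)$-optimal.*

*Proof.* If $t>1/2$, the bound $1-3t$ is trivial, and Corollary 1 gives $\operatorname{fp}_r(S)\ge1-e^{-3k/16}\ge1-8/k$.

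Let $t\le1/2$. By Theorem 1, every $k$-set has value $\Psi(\theta,\sigma)$ at some point of the rectangle
$$|\theta-t|\le t^2,\qquad (1-t/2)k\le\sigma\le k .$$
In logarithmic coordinates, its two side lengths sum to at most $2.2t+0.6t\le3t$. On the rectangle we have $\theta\sigma\ge3tk/8$, so both derivatives in (3) lie between $0$ and $\min\{1,8/(3tk)\}$. Hence $\ln\Psi$ varies by at most $\min\{3t,8/k\}$, which proves the first claim.

For the converse, apply Lemma 3 with a small constant $\delta$ to a disjoint union of many copies of $K_4$. Let $k$ be a multiple of $4\ell^2$. Form $X$ and $X'$, each from $k/\ell^2$ fibers in copy $1$. For $X$, use the nodes of whole $K_4$'s. For $X'$, use nodes from distinct $K_4$'s.

The quadratic form of $B$ equals $k$ on $X$ and $0$ on $X'$. By (8), $q(X)-q(X')\ge(\delta-4\delta^2)k$. Apply Theorem 2 with $R_1=2$, $\lambda=2\delta$ and $s=1/k$. When $\delta$ is small enough and $n$ is large in terms of $k$,
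$$\ln h(X')-\ln h(X)\ge\Omega(\delta/k)-O(\delta^2/k)-O(1/n)=\Omega(1/k).$$
The same theorem gives $h(X)=\Omega(1)$, since $tk\le1$. Thus $\operatorname{fp}_r(X)-\operatorname{fp}_r(X')=\Omega(1/k)$. ∎

**Corollary 2.** *Let $0<\varepsilon\le1/2$. On regular graphs with rational $r>1$, a randomized algorithm finds a $(1-\varepsilon)$-optimal seed set with probability at least $2/3$. Its running time is $n^{k_0}$ times a polynomial in $1/\varepsilon$ and the input length, where $k_0=\min\{8/\varepsilon,\ \ln(1/\varepsilon)/c_R\}$.*

*Proof.* If $t\le\varepsilon/3$ or $k\ge k_0$, any seed set will do, by Theorem 4 and Corollary 1. Otherwise, Corollary 1 gives $\mathrm{OPT}=\Omega(\varepsilon)$. One run of the process takes $O(n^4r/(r-1))=O(n^4/\varepsilon)$ expected steps [Durocher et al., 2022, Theorem 1 and its proof]. By simulation, estimate the value of each of the at most $n^{k_0}$ seed sets to within a small multiple of $\varepsilon^2$, and return the best. ∎

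For fixed $r$ and $\varepsilon=1/n$, the running time is $n^{O(\log n)}$, which matches Theorem 3. For fixed $\varepsilon$, it is polynomial even when $r$ is part of the input. So on regular graphs the hardness for $r>1$ cannot be strengthened to a constant gap, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

## 5 Seeding with Unfavorable Bias

Now let $r=1/R<1$. The task is to maximize $h(X)$ over resident sets $X$ of size $n-k$. We begin with the guarantee obtained by choosing the seed set arbitrarily.

**Theorem 5.** *On a regular graph with $r<1$, every seed set is within a factor $\exp(t/2+5n\psi(r))$. If $r\le1-1/n$, this factor is at most $\exp(6n\psi(r))$.*

*Proof.* Let $t\le1/2$. In Theorem 1 we have $|\theta|\le3t/2$ and $k\le\sigma\le\min\{n,(1+t/2)k\}$, because $a(S)\le d\min\{k,n-k\}$. The derivatives in (3) are then at most $1+\frac32tn$ and $\frac32tn$ in absolute value. So $\ln\Psi$ varies by at most
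$$\tfrac t2\big(1+\tfrac32tn\big)+2.2\,t\cdot\tfrac32tn\le\tfrac t2+5t^2n .$$

Let $t>1/2$. The potential $F=R^{-2|X|}$ has $\alpha_u\ge(R^2-1)/R\ge\beta_v$. By Lemma 1, every $X\ne V$ has $h(X)\ge(R^2-1)R^{-2n}\ge e^{-2tn}$. Here $2t\le4\psi(r)$, so the first claim follows.

Finally, $r\le1-1/n$ gives $t\ge1/n$, and hence $t\le n\psi(r)$. ∎

For the matching lower bound, Theorem 2 handles bounded $R$. For large $R$, we use a quantitative form of the vertex cover argument of Durocher et al. [2022, Lemma 6]. Let $\nu(X)$ be the size of a maximum matching inside $X$.

**Lemma 5.** *Let $G$ be cubic and $R\ge20$. Then $h(X)\le(15/R)^{\nu(X)}$ for every $X$. If $X$ is independent, then $h(X)\ge2^{-n}$.*

*Proof.* Let $F(X)=(2/3)^{|X|}(15/R)^{\nu(X)}$, and consider an active edge $uv$. Since $1+sy_v\le R$, we always have $\beta_v\ge1-F(X+v)/F(X)\ge1/3$.

If $u$ has no neighbor in $X$, then $\alpha_u=1/2$. In this case adding $v$ increases $\nu$, so $\beta_v\ge1-\frac23\cdot\frac34=\frac12$.

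Otherwise, $1+sy_u\ge R/3$. Removing $u$ decreases $\nu$ by at most one, so $\alpha_u\le\frac3R\cdot\frac32\cdot\frac R{15}<\frac13$.

In both cases $\alpha_u\le\beta_v$, so $h\le F$ by Lemma 1.

For the last claim, with probability $1/\binom n{|X|}\ge2^{-n}$ every node of $X$ is updated before any node outside $X$. If $X$ is independent, this event eliminates all residents. ∎

We also need the following fact [Berman and Karpinski, 1999; Alimonti and Kann, 2000]. There is a constant $\gamma\in(0,1)$ such that, unless $\mathbf P=\mathbf{NP}$, neither Maximum Cut nor Maximum Independent Set has a polynomial-time $(1-\gamma)$-approximation on cubic graphs.

**Theorem 6.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $r=r(n)\in(0,1)$ be a constant or monotone rational sequence, computable in time polynomial in $n$, with $r\le1-10(\ln n)/n$ for all large $n$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm finds a seed set within a factor $\exp(cn\psi(r))$ on all regular graphs of degree at most $d_0$.*

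*Proof.* Suppose that such an algorithm exists, and set $R_1=2^{32/\gamma}$. By monotonicity, one of the following two cases holds for all large $n$. Smaller instances are solved exhaustively.

*Case 1: $R>R_1$.* We approximate Maximum Independent Set on a cubic graph $G$. Components can be treated separately, so assume that $G$ is connected. For each $1\le j<n$, run the algorithm with budget $n-j$, and let $X$ be the complement of its output. Deleting the endpoints of a maximal matching inside $X$ leaves an independent set of size at least $j-2\nu(X)$.

Consider the run in which $j$ is the independence number, so that $j\ge n/4$. Take $c\le\gamma/32$. Since $R\ge225$ and $\psi(r)\le t$, Lemma 5 gives
$$R^{-\nu(X)/2}\ \ge\ h(X)\ \ge\ 2^{-n}R^{-cn}\ \ge\ R^{-\gamma n/16}.$$
Hence $2\nu(X)\le\gamma n/4\le\gamma j$. The largest independent set found is thus a $(1-\gamma)$-approximation.

*Case 2: $R\le R_1$.* We approximate Maximum Cut on a cubic graph $H$. Let $\mathrm{mc}\ge1/2$ be the largest fraction of its edges in a cut. Build $G$ by Lemma 3, with a small absolute constant $\delta$ chosen below, and set $k=n/2$.

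A set $X$ of size $n/2$ defines a random cut of $H$. First choose a copy $j\in[b]$ uniformly. Then, independently for each node $v$, choose a uniform point of its fiber in copy $j$, and place $v$ according to whether that point lies in $X$. Let $\operatorname{cut}(X)$ be the expected fraction of edges cut. It has three properties.

1. From $X$ we can find a cut containing at least a $\operatorname{cut}(X)$ fraction of the edges in polynomial time, by the method of conditional expectations.
2. Some $X^*$ of size $n/2$ has $\operatorname{cut}(X^*)=\mathrm{mc}$. Take the fibers over one side of a maximum cut in half of the copies, and over the other side in the remaining copies.
3. The definition of $B$ gives $x^\top B(\mathbf 1-x)=\frac n2\operatorname{cut}(X)$. Hence $x^\top Bx=\frac n2(1-\operatorname{cut}(X))$.

By property 3 and (8),
$$q(X)=\frac{\delta n}4-\frac{\delta n}2\operatorname{cut}(X)+O(\delta^2n).$$
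We have $t\ge1-r\ge10(\ln n)/n$, so Theorem 2 applies with $\lambda=2\delta$ when $\delta$ is small. Using $g(1/2)=\Theta(s^2)$ and $sn\ge1$, it gives
$$\ln h(X)=Z+\frac{g(1/2)\,\delta n}2\Big(\operatorname{cut}(X)+O(\delta)+O\Big(\frac1{\delta sn}\Big)\Big).\tag{10}$$
Here $Z$ does not depend on $X$, and all implicit constants are absolute. Since $sn\ge10\ln n$, we can fix $\delta$ so that the two error terms in (10) total at most $\gamma/8$ for all large $n$.

By Lemma 2, $g(1/2)\ge2t^2/(R_1+1)^2$. We can therefore choose the absolute constant $c$ so that $c\,\psi(r)\le g(1/2)\,\delta\gamma/8$. The complement $X$ of the algorithm's output then satisfies
$$\ln h(X)\ge\ln h(X^*)-\frac{g(1/2)\,\delta n}2\cdot\frac\gamma4 .$$
Applying (10) to $X$ and $X^*$ gives $\operatorname{cut}(X)\ge\mathrm{mc}-\gamma/2\ge(1-\gamma)\,\mathrm{mc}$. Property 1 yields a $(1-\gamma)$-approximate cut.

In both cases $\mathbf P=\mathbf{NP}$. The degrees used are $3$ and the constant $d$ of Lemma 3. ∎

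Theorems 5 and 6 locate the onset of inapproximability. If $1-r=O(n^{-1/2})$, every seed set is within a constant factor. If $(1-r)\sqrt n\to\infty$, with $r(n)$ as in Theorem 6, no polynomial-time algorithm guarantees a constant factor unless $\mathbf P=\mathbf{NP}$.

## 6 Conclusion

On regular graphs, the hardness that Durocher et al. found at limiting biases persists at every fixed rational $r\ne1$, but its strength differs sharply between the two regimes. For fixed $r>1$, it appears only at high accuracy, and error $1/n$ costs time $n^{\Theta(\log n)}$ under randomized ETH. For fixed $r<1$, the best polynomial-time factor is exponential in $n$ unless $\mathbf P=\mathbf{NP}$, and an arbitrary seed set already attains the right order in the exponent.

Our lower bounds carry over to general undirected graphs, whereas our upper bounds rely on regularity. The fixation probabilities in Theorem 6 tend to zero, so that theorem does not address additive approximation for $r<1$. Other natural questions are the optimal constant in its exponent, and whether degree three suffices for every fixed $r<1$.

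## A Appendix

*Proof of Lemma 2.* Equation (4) is equivalent to $g+\kappa g'=\bar g$, where
$$\kappa(p)=\frac{sp(1-p)}{2(R-sp)},\qquad\bar g(p)=\frac{s^2}{2(1+sp)(R-sp)} .$$
Let $\pi_\tau(p)$ solve $\partial_\tau\pi_\tau=-\kappa(\pi_\tau)$ with $\pi_0(p)=p$. Then $0\le\pi_\tau(p)\le p$ for all $\tau\ge0$. Define
$$g(p)=\int_0^\infty e^{-\tau}\,\bar g(\pi_\tau(p))\,d\tau .$$
This is an average of values of $\bar g$. The bounds on $g$ follow from $R\le(1+sp)(R-sp)\le(R+1)^2/4$.

On $[0,4/5]$ we have $\kappa(p)=\Theta(sp)$ and $\kappa''=O(s)$. For $p>0$, the standard formulas for a one-dimensional flow give
$$\partial_p\pi_\tau=\frac{\kappa(\pi_\tau)}{\kappa(p)}=O(1),\qquad\partial_p^2\pi_\tau=\partial_p\pi_\tau\cdot\frac{\kappa'(\pi_\tau)-\kappa'(p)}{\kappa(p)}=O(1),$$
uniformly in $\tau$. The flow is smooth, so these bounds extend to $p=0$. Since $\bar g'$ and $\bar g''$ are $O(s^2)$, we may differentiate twice under the integral, and $g',g''=O(s^2)$.

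Finally, $\kappa(p)\,\partial_p[\bar g(\pi_\tau)]=-\partial_\tau[\bar g(\pi_\tau)]$. Integrating by parts gives $\kappa g'=\bar g-g$. ∎

*Proof of Lemma 3.* Alon [2021] shows that, for every fixed degree $D_0$ and $\varepsilon>0$, and all large $m$ with $mD_0$ even, one can construct in polynomial time a $D_0$-regular graph on $m$ nodes whose nontrivial eigenvalues have absolute value at most $2\sqrt{D_0-1}+\varepsilon$. Let $m=|V(H)|$. Choosing $D_0$ large in terms of $\delta$ gives a graph $H_0$ on $V(H)$ with $\|P_{H_0}-J/m\|\le\delta^2$.

Choose an even $b\ge\delta^{-2}+1$, and put
$$Q=(1-\delta)\,P_{H_0}\otimes P_{K_b}+\delta\,P_H\otimes I_b .$$
The matrix $Q$ is symmetric and stochastic, with zero diagonal. The nontrivial eigenvalues of $P_{K_b}$ equal $-1/(b-1)$, so
$$\|P_{H_0}\otimes P_{K_b}-J/(mb)\|\le\delta^2.\tag{11}$$
The matrix $DQ$ is integral for $D=3D_0(b-1)/\delta$. It remains to realize these weights in a simple graph, which we do with the classical polarity graphs over a finite field.

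Let $\ell\ge\max\{D,\delta^{-4}\}$ be prime. For $1\le j\le\ell$, let $T_j$ be the 0/1 matrix indexed by $\mathbb Z_\ell^2$ with a one at $((z_1,z_2),(z_1',z_2'))$ exactly when $z_2+z_2'=z_1z_1'+j$. These matrices are symmetric, have row sums $\ell$, and have disjoint supports. Counting solutions gives $T_j^2=\ell I+J-I_\ell\otimes J_\ell$. Therefore $\|T_j-J/\ell\|\le\sqrt\ell$.

Define the adjacency matrix of $G$ in blocks indexed by $i,i'\in V(H)\times[b]$, with block $(i,i')$ equal to $T_1+\dots+T_{DQ_{ii'}}$. This is a symmetric 0/1 matrix with zero diagonal blocks and row sums $d=D\ell$.

Block $(i,i')$ of $P-Q\otimes(J/\ell^2)$ has norm at most $Q_{ii'}/\sqrt\ell$. Hence
$$\|P-Q\otimes(J/\ell^2)\|\le\|Q\|/\sqrt\ell\le\delta^2 .$$
Together with (11), this proves the lemma. ∎
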